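# A Third Action in Periodic Zero-Sum Games Breaks the Time-Average Convergence of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a zero-sum game changes periodically, the time-average of learning need not settle. Fujimoto, Ariu, and Abe proved that, for gradient descent-ascent, it converges unless learning synchronizes with the game. Their theorems assume two actions per player, smooth payoffs, and strategy spaces without boundary. We remove all three assumptions. Without the boundary, we give an exact criterion for convergence, cycling, and divergence in games of every size. With the boundary, the number of actions becomes decisive. In every $2\times2$ game, at every frequency, the time-average converges from almost every initial state. In every larger size, some game makes it fail to converge from all initial strategies. When both players have at least three actions, failure occurs on an open set of games. In square games, it can occur even though the Nash equilibrium is unique, fully mixed, and moves arbitrarily little.

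## Introduction

Regularized learning in a fixed zero-sum game with a fully mixed equilibrium is well understood. It preserves volume and a distance-like function, so its trajectories are recurrent (Mertikopoulos, Papadimitriou, and Piliouras 2018). Their time-averages approach the set of Nash equilibria (Mertikopoulos and Sandholm 2016).

Work on periodic games has mostly kept the equilibrium fixed. Under this assumption, Fiez et al. (2021) proved that recurrence survives and that the time-average can miss the equilibrium. Feng et al. (2023, 2024) separated optimistic from extra-gradient methods under the same assumption.

The closest work is Fujimoto, Ariu, and Abe (2024), who let the equilibrium move. They consider smooth $2\times2$ games without the boundary constraint, with frequency $\omega$ and mean learning speed $\alpha$. Their Theorems 3 and 4 state that the time-average generically diverges if $\alpha/\omega\in\mathbb N$ and converges otherwise. They treat larger games and the boundary numerically. In their constrained $2\times2$ experiment, the time-average converges at all frequencies, which they attribute to the boundedness of the strategies.

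We determine how far these conclusions extend. The unconstrained case follows from classical linear theory (Theorem 1). Our main results concern the constrained dynamics, which are nonlinear. We prove the observed convergence for all $2\times2$ games outside a null set of initial states (Theorem 2), and show that this null set cannot be removed (Proposition 1). One additional action destroys the result (Theorem 3). From $3\times3$ onward, the failure persists under perturbation of the game (Theorem 4).

## Setting

### Periodic Games

Players X and Y have $m\ge2$ and $n\ge2$ actions and mixed strategies $x$ and $y$. At time $t$, Y pays $x^{\rm T}U(t)y$ to X.

**Definition 1 (Periodic game).** A periodic game of frequency $\omega$ is a map $U:\mathbb R\to\mathbb R^{m\times n}$ that has period $\tau=2\pi/\omega$ and is integrable over a period.

Replacing $U(t)$ by $\tau U(\tau t)$ only rescales time. We therefore take $\tau=1$, except in Example 1. All the theorems hold at any prescribed frequency.

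### Gradient Descent-Ascent

The players hold scores
$$z=(x^\dagger,y^\dagger)\in E:=(\mathbb R^m/\mathbb R\mathbf 1)\times(\mathbb R^n/\mathbb R\mathbf 1).$$
We identify $E$ with the pairs of zero-sum vectors. Let $Q$ be the Euclidean projection onto the simplex, so that $Q(v)_i=\max(v_i-\lambda,0)$ for a normalizing $\lambda$. Gradient descent-ascent (GDA) is
$$x=Q(x^\dagger),\quad y=Q(y^\dagger),\quad \dot z=V_{U(t)}(z),\quad V_U(z):=(Uy,\,-U^{\rm T}x).\tag{1}$$
We write $\Phi_t$ for the flow from time $0$, and $\bar x(T)=T^{-1}\int_0^Tx\,dt$ for the time-average. Starting from a profile $(x,y)$ means taking $z(0)=(x,y)$. Fully mixed profiles form an open subset of $E$, and the uniform profile is $z=0$.

The field $V_U$ is bounded, Lipschitz, and linear in $U$. Each player's component depends only on the opponent's scores, so $\Phi_t$ preserves Lebesgue measure. The matrix $U=u\mathbf 1^{\rm T}-\mathbf 1v^{\rm T}$ produces the constant field $(u,v)$. A game can therefore perform any *translation* of $E$.

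In a $2\times2$ game, we identify each strategy with its first coordinate. Put $\xi=(x_1^\dagger-x_2^\dagger+1)/2$ and $\eta=(y_1^\dagger-y_2^\dagger+1)/2$, and let $\sigma$ clip a number to $[0,1]$. Then
$$x=\sigma(\xi),\quad y=\sigma(\eta),\quad \dot\xi=fy-g,\quad \dot\eta=-fx+h,\tag{2}$$
where $2f=u_{11}-u_{12}-u_{21}+u_{22}$, $2g=u_{22}-u_{12}$, and $2h=u_{22}-u_{21}$.

### Synchronization

Dropping the boundary means replacing $Q$ by the projection onto the affine hull of the simplex. Then $z$ is the deviation from the uniform profile. With $P_X,P_Y$ the projections onto zero-sum vectors, and $B=P_XUP_Y$,
$$\dot z=S(t)z+w(t),\quad S=\begin{pmatrix}0&B\\-B^{\rm T}&0\end{pmatrix},\quad w=\begin{pmatrix}P_XU\mathbf 1/n\\-P_YU^{\rm T}\mathbf 1/m\end{pmatrix}.\tag{3}$$
Let $\dot R=SR$ and $R(0)=I$. Since $S$ is skew-symmetric, $R(t)\in SO(E)$.

**Definition 2 (Synchronization).** Let $M=R(1)$, and let $\Pi$ be the orthogonal projection onto $\ker(M-I)$. The game is *synchronized* if $\Pi\ne0$.

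In a $2\times2$ game, $R(t)$ is a rotation by $F(t)=\int_0^tf$, and $F(1)=2\pi\alpha/\omega$. Thus Definition 2 reduces to $\alpha/\omega\in\mathbb Z$.

## Example: Rotating Game

The experiments of Fujimoto, Ariu, and Abe suggest locating synchronization in larger games through the eigenvalues of learning. The following game shows that the eigenvalues do not give an exact criterion.

**Example 1 (Rotating game).** Take $m=n=3$ and $0<\beta<\alpha$. In an orthonormal basis of the zero-sum vectors, let
$$B(t)=G(t)\,\mathrm{diag}(\alpha+\beta,\alpha-\beta)\,G(t)^{\rm T},$$
where $G(t)$ is the rotation by $\omega t/2$.

The learning speeds are $\alpha\pm\beta$ at every instant, and both equal $\alpha$ in the average game. For a solution $(u,v)$ of $\dot z=Sz$, the vector $\phi=G^{\rm T}(u+iv)$ satisfies $\dot\phi=-iH\phi$. Here $H$ is a constant Hermitian matrix with eigenvalues $\alpha\pm\sqrt{\beta^2+\omega^2/4}$. Since $G(2\pi/\omega)=-I$, the game is synchronized exactly when
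$$\frac{\alpha\pm\sqrt{\beta^2+\omega^2/4}}{\omega}\in\mathbb Z+\frac12$$
for one of the signs. In particular, it is not synchronized at $\omega=\alpha$.

## Theory without the Boundary Constraint

### Time-Average Analysis

Define
$$\zeta=\Pi\int_0^1R(t)^{\rm T}w(t)\,dt,\qquad \psi(t)=R(t)\zeta,\qquad \bar\psi=\int_0^1\psi\,dt.$$

**Theorem 1 (Time-average trichotomy).** *In every $m\times n$ periodic game, every solution of (3) satisfies $|z(t)|=|\zeta|t+O(1)$. Moreover:*

1. *If $\zeta=0$, then $\bar z(T)$ converges at rate $O(1/T)$. This includes all unsynchronized games.*
2. *If $\zeta\ne0$ and $\bar\psi=0$, then $\bar z(T)$ is within $O(1/T)$ of a nonconstant periodic function.*
3. *If $\bar\psi\ne0$, then $\bar z(T)=T\bar\psi/2+O(1)$.*

*Proof sketch.* Subtracting $t\psi(t)$ leaves an equation with a periodic solution. This is the standard alternative for linear periodic systems (cf. Massera 1950). Full proofs of all results are in the Appendix. ∎

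### Interpretation

Adding translations to a game changes $w$ arbitrarily and leaves $S$ unchanged. Hence, in a synchronized game, convergence fails for all $w$ outside a proper closed subspace. In a synchronized $2\times2$ game, case 3 holds exactly when $\zeta\neq0$ and $\int_0^1e^{iF}dt\ne0$. This recovers the theorems of Fujimoto, Ariu, and Abe and specifies their generic condition.

If $m+n$ is odd, $M$ is a rotation of an odd-dimensional space and has eigenvalue $1$. Such games are synchronized at every frequency.

## Theory with the Boundary Constraint

From now on we study the constrained dynamics (1).

### Two Actions

**Theorem 2 (Time-average convergence in $2\times2$ games).** *In every $2\times2$ periodic game, $\bar x(T)$ and $\bar y(T)$ converge for Lebesgue-almost every $z(0)\in E$.*

No nondegeneracy assumption is needed, and the scores may be unbounded.

*Proof sketch.* The ergodic theorem handles orbits that spend a positive fraction of time in a bounded set. On the remaining orbits, either one player eventually fixes an action, or the time-average converges to the equilibrium of the average game. ∎

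**Proposition 1 (Exceptional initial states).** *There is a smooth $2\times2$ periodic game in which $\bar x(T)$ fails to converge from uncountably many fully mixed profiles.*

### More Actions

**Theorem 3 (Time-average non-convergence beyond $2\times2$).** *Let $(m,n)\ne(2,2)$, and let $\mathcal B\subset E$ be bounded. There is a smooth $m\times n$ periodic game in which $(\bar x(T),\bar y(T))$ fails to converge for every $z(0)\in\mathcal B$. In particular, one game gives non-convergence from every initial profile.*

*Proof sketch.* Rapid changes of the payoffs let X's score record Y's current action. Y then effectively plays an unstable rock-paper-scissors game against itself. Each action is played about twice as long as its predecessor. ∎

Thus, almost-everywhere convergence holds for all $m\times n$ periodic games **if and only if $m=n=2$**.

The construction for Theorem 3 uses exact equalities between average payoffs. The next result needs no such tuning.

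**Theorem 4 (Robust non-convergence).** *Let $m,n\ge3$. There are a nonempty $L^1$-open set $\mathcal U$ of periodic games and a neighborhood $\mathcal N$ of the uniform profile such that, for all $U\in\mathcal U$ and $z(0)\in\mathcal N$,*
$$\limsup_{T\to\infty}\bar x_1(T)-\liminf_{T\to\infty}\bar x_1(T)\ge\frac1{10}.$$
*If $m=n$, then for every $\gamma>0$ the set $\mathcal U$ contains a smooth game in which each $U(t)$ has a unique Nash equilibrium, fully mixed and within $\gamma$ of the uniform profile.*

*Proof sketch.* Play visits four $2\times2$ subgames in turn, for geometrically growing times. None of them is synchronized, so the oscillation inside each stays bounded however long the visit lasts. Each change of subgame reduces its amplitude by a factor close to $\sqrt2$. This contraction absorbs the errors caused by perturbing the game. ∎

### Interpretation

Theorem 4 is false for $\gamma=0$. With a fixed fully mixed equilibrium, the flow preserves volume and a function with bounded sublevel sets (Fiez et al. 2021, Lemmas 3 and 4). The ergodic theorem then gives convergence almost everywhere. An arbitrarily small movement of the equilibrium removes this guarantee.

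Geometrically growing visits are a classical cause of non-convergent averages (Shapley 1964; Gaunersdorfer and Hofbauer 1995). Here they arise between two players whose game is zero-sum at every instant.

## Conclusion

Without the boundary, synchronization governs the time-average in games of all sizes, once it is defined through the period map. With the boundary, almost-everywhere convergence is guaranteed exactly in the $2\times2$ case.

Two questions remain. We have not proved that non-convergence is robust when one player has only two actions. Also, our counterexamples use large and rapid payoff oscillations, even when the equilibrium barely moves. We do not know whether small sinusoidal oscillations can have the same effect.

## Appendix

## A. Imitating Vector Fields by Periodic Games

We use the following form of averaging.

**Lemma 1 (Averaging).** *Let $X(t,z)$ and $Y(t,z)$ be continuous, bounded, and uniformly Lipschitz in $z$. Suppose $Y$ is $1$-periodic in $t$ with mean zero. As $N\to\infty$, the flow of $X(t,z)+Y(Nt,z)$ converges to that of $X$, uniformly on $[0,1]\times E$.*

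*Proof.* A solution moves by $O(1/N)$ in time $1/N$. Hence $\int_0^tY(Ns,z(s))\,ds=O(1/N)$ uniformly. Apply Gronwall's inequality. ∎

For $\delta>0$, let $\mathcal F_\delta$ consist of the fields
$$z\mapsto\int_E V_{K(c)}(z+c)\,dc,$$
where $K:E\to\mathbb R^{m\times n}$ is smooth and supported in $|c|\le\delta$. Derivatives can be moved onto $K$. Thus $\mathcal F_\delta$ is a vector space closed under partial derivatives, and its elements have bounded derivatives of all orders.

Write $e^{tZ}$ for the flow of $Z$, and $[B,A]=(B\cdot\nabla)A-(A\cdot\nabla)B$. Generating brackets by fast oscillation is a standard method of control theory (Kurzweil and Jarník 1987; Sussmann and Liu 1991). Zhang, Du, and Dong (2026) use brackets to study the steering of regularized learners.

**Lemma 2 (Imitation).** *Let $Z=Z_0+\sum_i[B_i,A_i]$ be a finite sum with $Z_0,A_i,B_i\in\mathcal F_\delta$. For every $\kappa>0$ there is a smooth periodic game, vanishing near integer times, such that*
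$$|\Phi_1(z)-e^Z(z)|\le\kappa,\qquad|\Phi_t(z)-e^{tZ}(z)|\le\delta+\kappa$$
*for all $z\in E$ and $t\in[0,1]$.*

*Proof.* First let $Z\in\mathcal F_\delta$. Approximate it uniformly by a Riemann sum $Z'(z)=\sum_lV_{U_l}(z+c_l)$ with $|c_l|\le\delta$.

Choose a smooth $1$-periodic path $c(t)$ in the $\delta$-ball that vanishes near integers and rests at each $c_l$ for a separate time interval. On that interval, let $U^\circ(t)$ be $U_l$ times a smooth bump of integral one. Elsewhere, put $U^\circ=0$.

Play $U^\circ(Nt)$ plus the translation with velocity $Nc'(Nt)$. The variable $\tilde z=z-c(Nt)$ satisfies
$$\dot{\tilde z}=V_{U^\circ(Nt)}(\tilde z+c(Nt)),$$
whose mean field is $Z'$. Lemma 1 and Gronwall's inequality prove the claim in this case.

In general, put $h=1/N$. Let $\Psi_h$ be the composition of $e^{hZ_0}$ with all the maps
$$e^{-\sqrt hA_i}\circ e^{-\sqrt hB_i}\circ e^{\sqrt hA_i}\circ e^{\sqrt hB_i}.$$
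Taylor expansion gives $\Psi_h=e^{hZ}+O(h^{3/2})$ uniformly. Therefore $\Psi_h^k=e^{khZ}+O(\sqrt h)$ for $k\le N$, and each factor moves points by $O(\sqrt h)$.

Fix a large $N$. There are finitely many factors, all Lipschitz, so the first case imitates them with arbitrarily small total error. Concatenate the resulting games and rescale time so that each $\Psi_h$ takes time $h$. ∎

## B. Proofs

### B.1 Proof of Theorem 1

We have $R(t+1)=R(t)M$ and $M\zeta=\zeta$, so $\psi$ is periodic. The function $z-t\psi$ solves (3) with $w-\psi$ in place of $w$. The period map of this equation is
$$v\mapsto M(v+\beta-\zeta),\qquad\beta=\int_0^1R^{\rm T}w\,dt.$$
Since $M$ is orthogonal, $\beta-\zeta\in\ker(M-I)^\perp=\operatorname{ran}(M^{-1}-I)$. The map therefore has a fixed point, which gives a periodic solution $z_{\rm per}$. Every solution of (3) has the form
$$z(t)=t\psi(t)+z_{\rm per}(t)+R(t)c.$$
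This proves the growth estimate.

Diagonalizing $M$ over $\mathbb C$ gives $\sum_{k<N}M^k=N\Pi+O(1)$. Hence the last two terms have a time-average of the form $z_\infty+O(1/T)$. Let $\Psi$ be the mean-zero periodic primitive of $\psi-\bar\psi$. Integration by parts yields
$$\bar z(T)=\frac T2\bar\psi+\Psi(T)+z_\infty+O(1/T).$$
If $\zeta=0$, the first two terms vanish. If $\zeta\neq0$ and $\bar\psi=0$, then $|\Psi'|=|\zeta|>0$. All three cases follow. ∎

### B.2 Proof of Theorem 2

Let $(\xi_k,\eta_k)$ be the solution of (2) at integer times. Let $C$ bound the change of either coordinate within a period, and put $L=C+1$. Writing $\bar f,\bar g,\bar h$ for period means, set
$$a_j=\bar fj-\bar g,\qquad b_i=-\bar fi+\bar h\qquad(i,j\in\{0,1\}).$$
If $\eta_k>L$, then $y=1$ throughout the next period and $\xi_{k+1}-\xi_k=a_1$. If $\eta_k<-L$, the increment is $a_0$. The same holds with the coordinates exchanged and $b_i$ in place of $a_j$.

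**Step 1: Eventually pure play.** Suppose $y$ is eventually constant at $0$ or $1$. Then $\xi$ is eventually a linear function plus a periodic one. So $x$ is eventually constant or periodic, and both averages converge. The same holds with the players exchanged.

**Step 2: Other unbounded orbits.** Suppose an orbit is unbounded and Step 1 does not apply. We claim that
$$a_0a_1<0,\qquad b_0b_1<0.\tag{4}$$
After relabeling, assume $\sup_k\eta_k=\infty$. Since $\eta_k\le L$ infinitely often, there are maximal runs of indices with $\eta_k>L$ that reach arbitrarily large heights. They begin and end at height at most $L+C$.

Within a run, $\xi_k$ is an arithmetic progression with difference $a_1$. The increment $\eta_{k+1}-\eta_k$ depends only on $\xi_k$. If $a_1=0$, then $\eta_k$ is monotone within the run, which bounds its height. Hence $a_1\ne0$.

At most $2L/|a_1|+1$ indices of a run then have $|\xi_k|\le L$. At all other indices, the increment of $\eta$ is $b_0$ or $b_1$. If $b_0b_1\ge0$, then $\eta_k$ is monotone up to a bounded error, again bounding the height. Hence $b_0b_1<0$.

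The runs are arbitrarily long and $a_1\ne0$, so $\xi_k$ is also unbounded. Exchanging the players gives $a_0a_1<0$.

**Step 3: Orbits that rarely visit bounded sets.** Assume (4), and suppose the orbit visits every bounded set with density zero. Then $\bar f\ne0$, and both $x^*=\bar h/\bar f$ and $y^*=\bar g/\bar f$ lie in $(0,1)$.

Fix $N$. A block of $N$ consecutive indices contains at most $2L/\min_j|a_j|+1$ indices with $|\xi_k|\le L$ and $|\eta_k|>L+CN$. Indeed, one such index forces $\xi_k$ to be an arithmetic progression on the block. Letting $N\to\infty$ shows that $\{k:|\xi_k|\le L\}$ has density zero. The same holds for $\eta$.

Outside a set of periods of density zero, both coordinates therefore start outside $[-L,L]$, and play is a single pure profile $(i,j)$. Consider
$$H=\max(\xi,0)-x^*\xi+\max(\eta,0)-y^*\eta,$$
a piecewise linear form of the usual conserved quantity. Over such a period, $H$ changes by
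$$(i-x^*)\bar f(j-y^*)-(j-y^*)\bar f(i-x^*)=0.$$
Its change over any other period is bounded. Since $H$ dominates a positive multiple of $|\xi|+|\eta|$, both coordinates are $o(T)$. Summing over periods also gives
$$\xi(T)-\xi(0)=\bar f\int_0^T(y-y^*)\,dt+o(T).$$
Thus $\bar y(T)\to y^*$, and likewise $\bar x(T)\to x^*$.

**Step 4: Almost every orbit.** Birkhoff's theorem states that, for a measure-preserving map of a $\sigma$-finite space, the ergodic averages of an integrable function converge almost everywhere to an integrable invariant function. Apply it to $\Phi_1$ and the indicator of the ball of radius $\ell\in\mathbb N$. Call the limit $d_\ell$.

For $k\in\mathbb N$, the set $\{d_\ell>1/k\}$ is invariant and has finite measure. The bounded function $z(0)\mapsto\int_0^1(x,y)\,dt$ is integrable on it. A second application of the theorem gives time-average convergence almost everywhere on this set.

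Almost every point outside these countably many sets has $d_\ell=0$ for all $\ell$. Its orbit is unbounded and is covered by Step 1 or by Steps 2 and 3. ∎

### B.3 Proof of Proposition 1

Take $g=h=0$ in (2). While $\xi<0$, the coordinate $\eta$ is constant and $\dot\xi=f\sigma(\eta)$. Conjugating by translations realizes any shear $\xi\mapsto\xi+a\sigma(\eta+c)$ exactly on a given bounded set. The same is true with the coordinates exchanged.

On $[0,1]$ we have $|\xi-\frac12|=2\sigma(\xi-\frac12)-\sigma(\xi)+\frac12$. Finitely many stages therefore realize
$$\eta'=\eta+20\left(|\xi-\tfrac12|-\tfrac18\right),\qquad\xi'=\xi+\eta'-\tfrac12$$
whenever $\xi,\eta,\eta'\in[0,1]$. Run these stages with smooth time profiles in the last hundredth of the period, and set $U=0$ otherwise.

We now use the anti-integrable method of Aubry and Abramovici (1990). Given $s\in\{\pm1\}^{\mathbb Z}$, consider
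$$u_k=s_k\left(\frac18+\frac{u_{k+1}-2u_k+u_{k-1}}{20}\right).$$
The right side is a $1/5$-contraction of $\ell^\infty(\mathbb Z)$. Its fixed point satisfies $\|u\|_\infty\le5/32$ and $s_ku_k\ge3/32$.

Thus $\xi_k=\frac12+u_k$, $\eta_k=\frac12+u_k-u_{k-1}$ is an orbit in $(0,1)^2$. The mean of $s_k(x-\frac12)$ over period $k$ exceeds $0.08$. Taking $s$ constant on alternating blocks of rapidly growing lengths prevents convergence. There are uncountably many such forward sequences, and they give distinct initial points. ∎

### B.4 Proof of Theorem 3

We first take $m=2$ and $n=3$. Use $\xi$ as in (2), write $\eta=y^\dagger$, and index Y's actions modulo $3$. Choose $r\ge1$ with $|\xi|\le r$ on $\mathcal B$.

**The model.** Let $\tilde y(\eta)$ be the convolution of $Q$ with a smooth probability kernel supported in the ball of radius $1/10$. The matrix with rows $2v^{\rm T}$ and $0$ has field $(v\cdot y)\partial_\xi-2\sigma(\xi)\partial_v$, where $\partial_v$ is the direction $v$ in $\eta$. Hence, for any smooth compactly supported $k$ and sufficiently large $\delta$, the space $\mathcal F_\delta$ contains
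$$I_k\,(v\cdot\tilde y)\,\partial_\xi-2\sigma_k(\xi)\,\partial_v,\qquad I_k=\int k,\quad\sigma_k(\xi)=\int k(c)\sigma(\xi+c)\,dc.$$

Work on the slab $|\xi|<r+1$. Unit bumps far to the left and right give $(I_k,\sigma_k)=(1,0)$ and $(1,1)$. A kernel equal to $-1/2$ on $[-r-2,r+2]$ gives $\sigma_k'=-1/2$. A combination of the three gives $(0,-\xi/2)$.

We thus obtain fields in $\mathcal F_\delta$ that equal
$$B_j=\tilde y_j\partial_\xi,\qquad A_j=\xi\partial_{v_j},\qquad v_j=e_{j+1}-2e_{j-1}$$
on the slab. There, $Z=\sum_j[B_j,A_j]$ is the system
$$\dot\eta=W(\eta):=\sum_j\tilde y_jv_j,\qquad\dot\xi=-\xi\operatorname{div}W.$$

If action $j$ leads both others in score by at least $2$, then $\dot\eta=v_j$ and $\dot\xi=0$.

If action $j-1$ trails the leader by at least $2$, then $\tilde y$ depends only on $s=\eta_{j+1}-\eta_j$. In this region,
$$\dot s=\nu(s):=1+\tilde y_{j+1},\qquad\dot\xi=-\xi\nu'(s),$$
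so $\xi\nu(s)$ is conserved. The function $\nu$ is nondecreasing, equals $1$ for $s\le-2$, and equals $2$ for $s\ge2$. While the lead passes from $j$ to $j+1$, the value $|\xi|$ never increases and is finally halved.

**The game.** Apply Lemma 2 with small $\kappa$. Choose $L\ge4$, independent of $\kappa$, so that a lead of $L$ at the start of a period stays above $2$ throughout it, in both the game and the model.

If $j$ has such a lead, then $y=e_j$ throughout the period. So $\xi$ changes by a constant $\beta_j$, and comparison with the model gives $\beta_j=O(\kappa)$. Append a short smooth stage whose integrated payoff matrix has rows $-2\beta^{\rm T}$ and $0$. This changes $\Phi_1$ by $O(\kappa)$ and cancels these increments exactly.

For $|\xi|\le r$ and small $\kappa$, we now have two facts.

1. While $j$ leads by at least $L$, each period leaves $\xi$ unchanged and adds $v_j+O(\kappa)$ to $\eta$. Call such a sequence of periods a *visit*.
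2. Suppose the lead of $j$ over $j+1$ has just dropped below $L$, and $j-1$ is far behind. After $N=\lceil2L+1\rceil$ periods, $j+1$ leads by at least $L$, and $|\xi|\le r$ again.

For the second fact, the model gives a lead of at least $L+1$ and $|\xi|\le r/2$. The error over these $N$ periods is $O(\kappa)$.

If $j+1$ trails by $D$ when a visit begins, the visit lasts $T=(1+O(\kappa))D+O(1)$. Meanwhile, $j-1=j+2$ loses a further $(2+O(\kappa))T$. If the first deficit is large enough, the visits therefore continue forever, with lengths $T_{k+1}\ge1.9\,T_k$.

**The initial states.** Let $c$ be a translation that raises $\eta_1$ by a large constant. The argument above applies to every point of $\mathcal B+c$. Begin each period with translation by $c$ and end it with translation by $-c$.

At integer times, $z+c$ follows the map just analyzed. During a visit, one lead grows linearly and the other shrinks linearly. Hence the translations affect $y$ in only boundedly many periods of each visit.

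At its end, visit $k$ occupies at least $1-1/1.9-o(1)$ of the elapsed time. Thus $\limsup\bar y_j(T)>0.47$ for all three $j$, which excludes convergence.

**Other sizes.** Pad the matrices with zeros. Begin each period with a translation that lowers the scores of all added actions by a large constant. Score differences change by a bounded amount during the rest of a period. Hence the added actions are never played after the first translation, and the original scores evolve as before. Exchanging the players covers $m\times2$ games. ∎

### B.5 Proof of Theorem 4

We first take $m=n=3$, with actions $0,1,2$. Fix $\delta=10^{-3}$ and $r=1/40$. We choose a small $\varepsilon$ and then a small $\kappa$. Once $\varepsilon$ is fixed, constants in $O(\kappa)$ and $O(1)$ may depend on it.

**Step 1: Coordinates.** Put
$$a=x_0^\dagger-\tfrac12(x_1^\dagger+x_2^\dagger),\qquad p=x_1^\dagger-x_2^\dagger,$$
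and define $(b,q)$ likewise for Y. When $0<x_0<1$,
$$x_0=\min\left\{\frac{1+2a}3,\ \frac{1+a}2-\frac{|p|}4\right\},\qquad x_1-x_2=\operatorname{sgn}(p)\min\{|p|,1-x_0\}.$$
Let a tilde denote convolution with an even smooth probability kernel supported in the $\delta$-ball of $E$. Define the following functions of $(a,p)$:
$$\theta_X=\tilde x_0-\tfrac12,\quad d_X=\tilde x_1-\tilde x_2,\quad\mu_X=\partial_a\theta_X,\quad\chi_X=-2\partial_ad_X.$$
Where $|\theta_X|\le2r$, the formulas above imply:

- $\frac12\le\mu_X\le\frac23$ and $0\le\chi_X\operatorname{sgn}p\le1$;
- $\chi_X=0$ for $|p|\le0.4$;
- $\chi_X=\operatorname{sgn}p$ and $\theta_X=a/2-|p|/4$ for $|p|\ge0.6$.

Define the same quantities for Y, and write $\theta=(\theta_X,\theta_Y)$.

**Step 2: The model.** Smooth the fields of the matrices $\pm uv^{\rm T}$ with $u,v\in\{e_0-\frac12\mathbf 1,\ e_1-e_2\}$. This shows that $\mathcal F_\delta$ contains
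$$Z_{\rm f}=\theta_Y\partial_a-\theta_X\partial_b,\qquad G=2d_Y\partial_p-2d_X\partial_q,$$
$$A_1=2\theta_Y\partial_p-d_X\partial_b,\qquad A_2=2\theta_X\partial_q-d_Y\partial_a.$$
Taking derivatives, it also contains
$$B_1=2\partial_aA_1=\chi_X\partial_b,\qquad B_2=2\partial_bA_2=\chi_Y\partial_a,$$
$$G'=-(\partial_a+\partial_b)G=\chi_Y\partial_p-\chi_X\partial_q.$$
Lemma 2 therefore applies to $Z=Z_{\rm f}+\varepsilon(3G'+[B_1,A_1]+[B_2,A_2])$, which is the system
$$\begin{aligned}\dot a&=\theta_Y-2\varepsilon\theta_X\partial_q\chi_Y,&\dot p&=\varepsilon(3\chi_Y+2\mu_Y\chi_X),\\ \dot b&=-\theta_X-2\varepsilon\theta_Y\partial_p\chi_X,&\dot q&=\varepsilon(-3\chi_X+2\mu_X\chi_Y).\end{aligned}\tag{5}$$

Consider a *quadrant*, where $|p|,|q|\ge0.6$, and suppose $|\theta|<2r$. Then
$$(\dot p,\dot q)=\varepsilon(3\operatorname{sgn}q+\operatorname{sgn}p,\ -3\operatorname{sgn}p+\operatorname{sgn}q).\tag{6}$$
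The motion is clockwise. One of $|p|,|q|$ decreases at speed $2\varepsilon$, and the other increases at speed $4\varepsilon$. The vector $\theta$ rotates at angular speed $1/2$ about a point at distance $\sqrt5\,\varepsilon$ from the origin.

**Step 3: Crossing between quadrants.** We treat the crossing from $p<0$ to $p>0$ with $q>0$. The other three follow by reflecting coordinates and exchanging the players. This can reverse the sign of $Z_{\rm f}$, which does not affect the argument.

*Claim.* Start (5) with $-2\le p\le-0.6$, $q\ge0.6$, and $|\theta|\le r$. For small $\varepsilon$, as long as $q\ge0.6$ and $p\le10$, we have $|\theta|<2r$. In this range, $|\theta|\le3r/4$ once $p\ge0.6$.

For $q\ge0.6$, the variables $(a,\theta_Y,p)$ satisfy the closed system
$$\dot a=\theta_Y,\qquad\dot\theta_Y=-\frac{\theta_X}2-\varepsilon\left(\theta_Y\partial_p\chi_X+\frac{2\mu_X-3\chi_X}4\right),\qquad\dot p=\varepsilon(3+\chi_X).$$
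Write its field as $W_0+\varepsilon W_1$. Both parts are divergence-free. The field $W_0$ preserves $p$ and
$$H=\theta_Y^2+\int_{a_0(p)}^a\theta_X(a',p)\,da',$$
where $a_0(p)$ is the zero of $\theta_X$. The bounds on $\mu_X$ give $\frac34|\theta|^2\le H\le|\theta|^2$. For $0<H\le2r^2$, the level curves at fixed $p$ are therefore closed orbits of $W_0$ inside $|\theta|<2r$.

For such an orbit, let $\mathcal D$ be the disc it encloses, and define the flux
$$J=\iint_{\mathcal D}(3+\chi_X)\,da\,d\theta_Y.$$
This function is smooth for $H>0$, with $\partial_HJ>0$. Since $da=d\theta_X/\mu_X$,
$$J\ge3\pi H,\qquad J=4\pi|\theta|^2\ \ (p\le-0.6),\qquad J=8\pi|\theta|^2\ \ (p\ge0.6).\tag{7}$$

Such a flux is a known adiabatic invariant of volume-preserving flows (Neishtadt and Vasiliev 1999). We include the argument.

Use coordinates $(J,p,\varphi)$, where $\varphi$ rotates uniformly along each orbit of $W_0$. The volume density is independent of $\varphi$, because $W_0$ preserves volume. Apply the divergence theorem to $W_1$ on the tube $\{J\le J_0,\ p_1\le p\le p_2\}$. The flux entering one end and the flux leaving the other both equal $J_0$, so the lateral flux vanishes. Since $p_1,p_2$ are arbitrary, $W_1J$ has mean zero on every orbit of $W_0$.

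On the compact region $3\pi r^2\le J\le5\pi r^2$, $-2\le p\le10$, we can therefore solve $W_0\Gamma=W_1J$ with $\Gamma$ smooth. There,
$$\frac d{dt}(J-\varepsilon\Gamma)=-\varepsilon^2W_1\Gamma.$$
The crossing lasts at most $6/\varepsilon$, since $\dot p\ge2\varepsilon$. Initially $J\le4\pi r^2$. Whenever $J$ exceeds this value, integrating from the last time of equality gives $J\le4\pi r^2+O(\varepsilon)$.

By (7), the orbit stays in $H<2r^2$, and $|\theta|^2\le r^2/2+O(\varepsilon)$ once $p\ge0.6$. This proves the claim.

**Step 4: An outward spiral.** During the crossing above,
$$\frac{dq}{dp}=\frac{2\mu_X-3\chi_X}{3+\chi_X}.$$
This is at least $1/3$ for $p\le0.4$ and at least $-1/2$ afterward. As $p$ moves from $-0.6$ to $0.6$, the coordinate $q$ thus never falls below its entry value.

Let $c\in E$ be the point $a=b=3/8$, $p=q=3/4$, where $\theta=0$. Its model orbit first reaches $q=0.6$ at $p=1.05$.

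Suppose a crossing begins with the other coordinate of absolute value $0.6+D$. By the slope bound and (6), the next one begins with that value at least $0.6+2D$. By the claim, each crossing ends with $|\theta|\le3r/4$, and the following quadrant adds only $O(\varepsilon)$.

Hence the orbit of $c$ spirals outward forever, with $|\theta|\le0.8r$ in every quadrant.

**Step 5: The open set of games.** Define a smooth game $U_0$ by three stages: translate by $c$, imitate $Z$ using Lemma 2, and translate by $-c$. Rescale the stages so that the two translations together take time $1/100$.

Let $\mathcal U$ consist of the games whose flow has uniform distance less than $\kappa$ from that of $U_0$ on $[0,1]\times E$. It is $L^1$-open by Gronwall's inequality.

Fix $U\in\mathcal U$. At integer times, we take coordinates of the shifted state $\hat z=z+c$. It evolves by a map $\mathcal P$ with
$$|\mathcal P-e^Z|\le2\kappa.\tag{8}$$

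Suppose $\hat z$ has $|p|,|q|\ge2$ and $|\theta|\le r$. Throughout the next period, the actual state is within $\delta+O(\kappa)$ of a point $e^{sZ}(\hat z)-\lambda c$ with $s,\lambda\in[0,1]$. The actual state therefore satisfies
$$|p|>1,\qquad0.09\le\frac{1+a}2-\frac{|p|}4\le0.53.$$
So X uses exactly the actions $\{0,1\}$ if $p>0$, and exactly $\{0,2\}$ if $p<0$. Outside the two translations, $0.47\le x_0\le0.53$. The same holds for Y.

Play thus remains inside one $2\times2$ face for the whole period. There, $(x_0,y_0)$ satisfies the linear equations $\dot x_0=fy_0-g$ and $\dot y_0=-fx_0+h$ of that subgame. Their period map is a Euclidean isometry.

At integer times, $\theta(\hat z)$ differs from $(x_0,y_0)$ by a constant depending only on the quadrant. Hence $\mathcal P$ acts on $\theta$ by one fixed isometry in each quadrant. By (8), on the disc $|\theta|\le r$ this isometry is $O(\kappa)$-close to the rotation by angle $1/2$ from Step 2. It therefore has a fixed point within $\sqrt5\,\varepsilon+O(\kappa)$ of the origin.

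Distance to this point is preserved exactly. Consequently, a state that begins with $|\theta|\le0.9r$ keeps $|\theta|\le r$ for as long as $|p|,|q|\ge2$, however many periods this takes.

**Step 6: Repeating the cycle.** Call a shifted state an *arrival of size $D$* if $|\theta|\le0.9r$, the increasing one of $|p|,|q|$ lies in $[2,10]$, and the decreasing one equals $D$.

After an arrival of large size, the decreasing coordinate first drops below $2$ after
$$T=(1+O(\kappa))\frac D{2\varepsilon}+O(1)$$
periods, by (6), (8), and Step 5. Call these periods a *visit*. At its end, that coordinate has absolute value in $(1,2)$, and $|\theta|\le r$.

Now follow the model for $N=\lceil2.5/\varepsilon\rceil$ periods. That coordinate changes sign and ends with absolute value in $[3,9.5]$. The other changes by a bounded amount. By Step 3, the model ends with $|\theta|\le3r/4$.

By (8), $\mathcal P^N=e^{NZ}+O(\kappa)$ uniformly. So the true orbit makes another arrival, of size $(2+O(\kappa))D+O(1)$.

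There is thus a $D_0$, independent of small $\kappa$, such that any arrival of size at least $D_0$ starts an infinite sequence of visits with $T_{k+1}\ge1.9\,T_k$.

By Step 4, the model orbit of $c$ reaches the interior of the set of such arrivals at some integer time. Decrease $\kappa$ and choose a small neighborhood $\mathcal N$ of $0$. By (8), the same holds for every $U\in\mathcal U$ and $z(0)\in\mathcal N$.

**Step 7: The time-average.** Two visits with $p>0$ alternate with two visits with $p<0$. At the end of either pair, that pair occupies at least $1-1.9^{-2}-o(1)$ of the elapsed time, which is eventually above $0.72$. The crossings occupy a vanishing fraction.

During visits with $p<0$, we have $x_1=0$. During visits with $p>0$, the mean of $x_1$ over a period lies in $[0.46,0.54]$. Therefore
$$\limsup\bar x_1\ge0.72\cdot0.46>0.33,\qquad\liminf\bar x_1\le0.28\cdot0.54<0.16.$$

**Step 8: More actions.** Pad $U_0$ with zeros. Let its first translation also lower the added scores by a large constant, which is never restored. Define $\mathcal U$ by closeness to the flow of this padded game.

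Consider a period at whose start no added action leads by more than $1$. Under $U_0$, the original score differences evolve exactly as in the $3\times3$ game, and every added action falls much further behind. Under $U\in\mathcal U$, both statements hold up to $O(\kappa)$.

By induction, from initial states near $0$, the added actions are never played after the first period. Steps 5–7 then apply to the original three actions of each player.

**Step 9: An almost fixed equilibrium.** Let $m=n\ge3$. There is a smooth $1$-periodic loop $\Omega(t)$ of orthogonal maps of $\mathbf 1^\perp\cong\mathbb R^{n-1}$ with mean zero.

To construct it, use planar blocks rotating by $2\pi t$. If $n-1$ is odd, include one $3\times3$ block $R_{12}(2\pi t)R_{23}(4\pi t)$, where $R_{ij}$ rotates the indicated coordinate plane. The two factors have no nonzero frequency in common, so the mean of this block is $e_3e_3^{\rm T}e_1e_1^{\rm T}=0$.

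Extend the loop by $\Omega\mathbf 1=0$, and put
$$U(t)=U_0(t)+\Lambda\,\Omega(Nt),\qquad N\in\mathbb N.$$
For large $\Lambda$, the equations $P_XU(t)y=0$ and $P_YU(t)^{\rm T}x=0$ have unique solutions with coordinate sum one. These are within $O(1/\Lambda)$ of the uniform strategies, uniformly in $t$ and $N$, so they form a fully mixed equilibrium.

Equilibrium strategies of a zero-sum game are interchangeable. Any other equilibrium strategy must therefore also make the opponent indifferent among all actions, and so solve the same equations. The equilibrium is unique.

Fix $\Lambda$ so that it is within $\gamma$ of the uniform profile. The field $V_{\Lambda\Omega(t)}$ has mean zero, so Lemma 1 gives $U\in\mathcal U$ for large $N$. ∎
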